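\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathcal X}
\newcommand{\B}{\mathcal B}
\newcommand{\I}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\Hy}[1]{$(\mathbf{H_{#1}})$}

\title{Concentration for non-causal random fields\\ that contract on average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bounded Markov chain whose update map contracts on average satisfies Hoeffding's inequality. We determine when the same assumption suffices for a non-causal field $X_t=F((X_{t+s})_{s\in\B},\varepsilon_t)$ on $q$ letters, where the neighbors of a site depend on its own innovation. Suppose that the equation is uniquely solvable in finite volume. For two letters, every contraction constant $\rho<1$ gives an almost surely unique solution on $\Z^\kappa$ and McDiarmid's inequality at the i.i.d.\ rate. For large $q$ this is false: the critical constant has exact order $q^{-(1-1/N)}$, where $N$ is the largest number of mutually neighboring sites. The proof for two letters replaces martingales by an exponential inequality that needs no ordering of the sites.

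\medskip\noindent\textbf{Keywords:} non-causal random fields, contraction on average, McDiarmid's inequality, feedback, storage capacity.
\end{abstract}

\section{Introduction}

Generalization bounds and model selection rest on concentration inequalities. For dependent data, these must be derived from a model of the dependence. For a Markov chain $X_t=F(X_{t-1},\varepsilon_t)$ with i.i.d.\ innovations on a bounded metric space, it is enough that $F$ \emph{contracts on average}:
\[
\E\,d(F(x,\varepsilon_0),F(y,\varepsilon_0))\le\rho\,d(x,y),\qquad\rho<1 .
\]
McDiarmid's inequality then holds up to a constant \cite{DGW,DF}. The proof uses causality twice. The input $X_{t-1}$ is independent of $\varepsilon_t$, so the assumption applies to it, and time provides a martingale.

Words in a text and pixels in an image depend on neighbors on every side. With such data in mind, Garnier and Langhendries \cite{GL} studied concentration for the fields
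\begin{equation}\label{eq}
X_t=F\big((X_{t+s})_{s\in\B},\varepsilon_t\big),\qquad t\in\Z^\kappa,
\end{equation}
of Doukhan and Truquet \cite{DT}. Both uses of causality now fail, since $\varepsilon_t$ affects the neighbors of $t$ and there is no past.

Existing results avoid the first difficulty by asking $F$ to contract for every value of the innovation, or on inputs that may depend on it. For discrete data this is prohibitive. If the letters are at mutual distance one, a map that contracts for every value of the innovation ignores the neighbors, and the field is i.i.d. The question that matters for such data is whether contraction on average is enough for \eqref{eq}.

\subsection{Our contribution}

We answer this question for equations on $q$ letters that are uniquely solvable in every finite volume. Let $\rho_c(q)$ be the threshold below which contraction on average forces McDiarmid's inequality. For causal equations the threshold is $1$, whatever the alphabet. We prove that, in general,
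\[
\rho_c(2)=1,\qquad \rho_c(q)\asymp q^{-(1-1/N)}\quad(q\to\infty),
\]
where $N$ is the largest number of mutually neighboring sites. For $X_t=F(X_{t-1},X_{t+1},\varepsilon_t)$ the order is $q^{-1/2}$.

Feedback therefore does not lower the threshold for two letters, and lowers it polynomially for a large vocabulary. The positive results include almost sure uniqueness of the solution and lose no logarithmic factor. We also treat monotone binary equations, such as the Ising equation, which may have many solutions.

\subsection{Outline of the paper}

Section~\ref{s:model} gives the hypotheses and examples. Section~\ref{s:main} states the results, compares them with earlier work and applies them to learning. Sections~\ref{s:approx} and~\ref{s:conc} prove the theorem for two letters. The appendices contain the other proofs.

\section{Model}\label{s:model}

\subsection{Definitions and notation}

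Fix positive integers $\delta_1,\dots,\delta_\kappa$. For $d\ge0$ let
\[
V_d(t)=\{u\in\Z^\kappa:\ |u_i-t_i|\le d\delta_i\text{ for all }i\},\qquad V_d=V_d(0),\qquad V_{-1}(t)=\emptyset,
\]
and let $|u|$ be the least $d$ with $u\in V_d$. Put
\[
\B=V_1\setminus\{0\},\qquad n_B=|V_1|,\qquad N=\prod_i(\delta_i+1),\qquad m_d=|V_{d+1}|.
\]
Two sites are adjacent if their difference lies in $\B$. Paths, components and the outer boundary $\partial\Lambda$ refer to this graph. A \emph{$d$-class} is one of the $m_d$ cosets of $\prod_i(2(d+1)\delta_i+1)\Z$. As $t$ ranges over a $d$-class, the boxes $V_{d+1}(t)$ are disjoint.

The alphabet $\X$ has $q\ge2$ letters. We fix a letter $o$ and also write $o$ for the constant configuration. The innovations $\varepsilon_t$ are i.i.d.\ with law $\mu$ on a set $E$. There are finitely many maps $\X^\B\to\X$, so after merging values and discarding null ones we assume that $E$ is finite and $\mu>0$.

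For a configuration $x\in\X^{\Z^\kappa}$, the \emph{context} of $t$ is the map
\[
w_t(x)=F\big((x_{t+s})_{s\in\B},\,\cdot\,\big):E\to\X .
\]
With $f_t(x)=w_t(x)(\varepsilon_t)$, equation \eqref{eq} reads $X_t=f_t(X)$.

\subsection{Hypotheses}

\paragraph{Well-posedness \Hy1.} For every finite $\Lambda$, every configuration $b$ and all values of the innovations, exactly one configuration $x$ equals $b$ outside $\Lambda$ and satisfies $x_t=f_t(x)$ on $\Lambda$. We denote it by $X^{\Lambda,b}$.

\paragraph{Contraction on average \Hy2.} There are $\lambda_s\ge0$, with sum $\rho>0$, such that for all deterministic $x,y$,
\[
\pr\big(f_0(x)\ne f_0(y)\big)\le\sum_{s\in\B}\lambda_s\one\{x_s\ne y_s\}.
\]

\paragraph{Separation \Hy3.} If $x$ and $y$ differ on a finite nonempty set, then some site $t$ has $x_t\neq y_t$ and $w_t(x)=w_t(y)$.

\medskip
Hypothesis \Hy1 is the usual solvability assumption for structural equations with cycles \cite{BFPM}. Hypothesis \Hy2 is the condition called absolute contraction in \cite{GL}, written for the discrete metric. Lemma~\ref{l:basic} shows that \Hy3 implies \Hy1, and that the two are equivalent when $q=2$.

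\subsection{Examples}

\emph{Causal and bidirectional recursions.} If $F$ only uses lexicographically earlier sites, then \Hy3 holds at the first site of disagreement. A stack of forward and backward recursions, each reading the layers below it, satisfies \Hy1.

\medskip
In the next two examples $\varepsilon_t$ is uniform on $[0,1]$ and $X_t=\one\{\varepsilon_t\le p_{\chi_t(X)}\}$, where $\chi_t\in\{0,1\}$ is a function of the neighbors.

\emph{A field that looks in all directions.} On the triangular lattice, let $\chi_t(x)=1$ when $x$ equals $1$ at $t+(1,0)$, $t+(0,1)$, $t-(1,1)$ and equals $0$ at the three opposite sites. Then $\rho=6|p_1-p_0|$ is admissible. The patterns at two neighbors prescribe opposite letters at a common neighbor.

Suppose \Hy3 fails for $x,y$, and color each site of disagreement by the configuration in which its pattern occurs. Each colored site has a colored neighbor, and neighbors have different colors. Their common neighbor is then colored too, which is impossible with two colors. So \Hy3 holds.

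\emph{A field with no causal order.} On $\Z$, call $\{i,i+1,i+2\}$ a triple if it is preceded by the word $001$. Distinct triples are disjoint. Let $\chi_t=0$ outside the triples, and inside a triple use the three-party process of \cite{BW}:
\[
\chi_i=(1-x_{i+1})x_{i+2},\quad\chi_{i+1}=(1-x_{i+2})x_i,\quad\chi_{i+2}=(1-x_i)x_{i+1}.
\]
Each of the three sites needs the other two, so none can be updated first, even adaptively. Yet \Hy3 holds. If the first disagreement lies in no triple, its context is unchanged. Otherwise both configurations share that triple, and one checks the cases of one, two and three changed letters in it. Here $\rho=7|p_1-p_0|$ is admissible.

\medskip
\emph{The Ising equation.} Let $\X=\{-1,1\}$ and $\beta>0$. Let $X_t=1$ exactly when $2\varepsilon_t\le1+\tanh(\beta\sum_sX_{t+s})$, with $\varepsilon_t$ uniform on $[0,1]$ and the sum over nearest neighbors. Then \Hy2 holds with $\rho=2\kappa\tanh\beta$. The equation is monotone but not well posed. We do not claim that its solutions have the Gibbs law.

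\subsection{The statistic $S_\I$}

Let $\bar\B$ be a set of $n_{\bar B}$ sites, let $\Phi:\X^{\bar\B}\to[0,1]$, and let $\I$ be a set of $n$ sites. We consider
\[
S_\I=\sum_{t\in\I}\Phi\big((X_{t+s})_{s\in\bar\B}\big).
\]

\section{Main results}\label{s:main}

\subsection{The i.i.d.\ benchmark}

For a function $g$ of finitely many coordinates, let $c_t(g)$ be its largest change when only coordinate $t$ changes. We say that $X$ satisfies $\mathrm{GC}(C)$ if, for every such $g$,
\[
\ln\E\,e^{g(X)-\E g(X)}\le C\sum_tc_t(g)^2 .
\]
McDiarmid's inequality states that independent fields satisfy $\mathrm{GC}(1/8)$. For $S_\I$ we have $c_t\le n_{\bar B}$ and $\sum_tc_t\le nn_{\bar B}$, so $\mathrm{GC}(C)$ gives the Hoeffding bound
\begin{equation}\label{hoeff}
\pr\big(|S_\I-\E S_\I|\ge u\big)\le2\exp\Big(-\frac{u^2}{4Cn_{\bar B}^2\,n}\Big),\qquad u>0.
\end{equation}

\subsection{Concentration under contraction on average}

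\begin{theorem}[Two letters]\label{t:two}
Assume \Hy2 with $\rho<1$. Assume also either that $q=2$ and \Hy1 holds, or that $q$ is arbitrary and \Hy3 holds. Then, almost surely, exactly one configuration $X$ solves \eqref{eq}. The field $X$ is stationary and satisfies $\mathrm{GC}(C)$, with $C$ depending only on $\rho$ and $\B$.
\end{theorem}

\begin{theorem}[Any alphabet]\label{t:q}
Assume \Hy1 and \Hy2 with
\[
\rho\le\frac{q^{-(1-1/N)}}{100\,n_B^3}.
\]
Then the conclusions of Theorem~\ref{t:two} hold, with $C$ depending only on $\B$.
\end{theorem}

The power of $q$ cannot be improved.

\begin{theorem}[Failure of concentration]\label{t:neg}
Let $k\ge2$ be an integer.
\begin{itemize}
\item[(a)] Let $q\ge k^{N-1}(k+1)$. Some equation satisfying \Hy1 and \Hy2 with $\rho\le3n_Bk^{-(N-1)}$ has a stationary solution for which, with a suitable $\Phi$, $|S_\I-\E S_\I|=n/2$ for all $\I$.

If $\kappa\ge2$, another such equation has a solution that is a shift-equivariant function of the innovations and for which, with suitable $\Phi$ and $\tau,c>0$, all cubes $\I$ satisfy
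\[
\pr\big(|S_\I-\E S_\I|\ge\tau n\big)\ge\exp(-c\,n^{1-1/\kappa}).
\]
\item[(b)] Let $F^0$ be any equation on $q_0$ letters that satisfies \Hy1. There is an equation on $k(k+1)q_0$ letters that satisfies \Hy1 and \Hy2 with $\rho\le3n_B/k$, and whose solutions are almost surely in bijection with those of $F^0$ through a letter-by-letter projection.
\end{itemize}
\end{theorem}

Part (b) says that any well-posed field can be hidden inside one with an arbitrarily small contraction constant. For example, let $F^0$ be a two-state Markov chain that rarely switches. We obtain equations with fixed $q$ and $\rho$, and with unique solutions, whose best constants $C$ are unbounded.

Define $\rho_c(q)$ as the supremum of the $\rho$ for which \Hy1 and \Hy2 force every stationary solution to satisfy $\mathrm{GC}(C)$ for some $C$.

\begin{cor}[Critical contraction constant]
We have $\rho_c(2)=1$ and, as $q\to\infty$,
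\[
\frac1{100\,n_B^3}\le q^{1-1/N}\rho_c(q)\le3n_B+o(1).
\]
\end{cor}

\begin{proof}
The lower bounds are Theorems~\ref{t:two} and~\ref{t:q}. The equation $X_t=X_{t-\mathbf e_1}$ has $\rho=1$ and is solved by a random constant, so $\rho_c(2)\le1$. For the last bound take $k=\lfloor q^{1/N}\rfloor-1$ in Theorem~\ref{t:neg}(a).
\end{proof}

We have not optimized the dependence on $\B$, and we do not know the smallest $q$ with $\rho_c(q)<1$. For monotone equations, \Hy1 can be dropped.

\begin{theorem}[Monotone equations]\label{t:mono}
Let $\X=\{0,1\}$, let each map $F(\cdot,\omega)$ be nondecreasing, and assume \Hy2 with $\rho<1$. Then the least and the greatest solutions of \eqref{eq} satisfy $\mathrm{GC}(C)$, with $C$ depending only on $\rho$ and $\B$.
\end{theorem}

\subsection{Comparison with other results}

\paragraph{Causal processes.} Contraction on average gives McDiarmid's inequality for Markov chains \cite{DGW,DF}, and there are extensions to infinite memory \cite{DoF}. For finite alphabets and finite range, Theorem~\ref{t:two} keeps the threshold $\rho<1$ and removes the order.

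\paragraph{Non-causal random fields.} Existence and uniqueness were proved in \cite{DT} for maps that contract for every value of the innovation. The bounds of \cite{GL} have $n(\ln n)^\kappa$ in place of $n$ in \eqref{hoeff} under a uniform contraction hypothesis. Under an $L^m$ hypothesis on inputs that may depend on $\varepsilon_t$, they have $n^{1+4/m}(\ln n)^\kappa$ and an additive term. These hypotheses are presented there as relaxations of \Hy2, but Theorem~\ref{t:neg} shows that such bounds do not follow from \Hy2 alone. We take from \cite{GL} the plan of approximating $X_t$ by a function of the innovations within logarithmic distance.

\paragraph{Gibbs fields and finitary codings.} Dobrushin's condition implies $\mathrm{GC}$ \cite{Ku}. It concerns the law of $X_t$ given all other sites, which is not the kernel defined by $F$. Chazottes, Gallo and Takahashi \cite{CGT} prove $\mathrm{GC}$ for finitary codings with square-integrable coding volume. That moment is an assumption in their theorem, and \Hy2 gives no direct bound on it.

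\paragraph{Systems with feedback.} For $q=2$, \Hy1 describes unique sink orientations of cubes, and Lemma~\ref{l:basic}(ii) follows an argument of Szab\'o and Welzl \cite{SW}. Hypothesis \Hy3 says that the contexts form a process function in the sense of Baumeler and Wolf \cite{BW}. Lemma~\ref{l:basic}(i) is known in that setting \cite{BT}, \cite[Theorem~7]{Dou}, and Lemma~\ref{l:exp} is their normalization property applied to tilted kernels. The recursion in Lemma~\ref{l:decay} is in the spirit of Weitz \cite{We}. The new step is Lemma~\ref{l:key}, which uses the normalization to compare a solution with its local approximations.

\paragraph{Storage codes.} The exponent $1-1/N$ is the storage capacity of the adjacency graph, that is, the best rate of a code in which each letter is a function of its neighbors \cite{Ma,BEGWY}. Appendix~\ref{a:q} combines the independent-set bound for such codes with disagreement percolation \cite{BM}. Appendix~\ref{a:neg} uses parity checks on cliques to hide a Stavskaya-type automaton.

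\subsection{Application to learning}

In the completion problem one predicts $X_t$ from the other letters in $t+\bar\B$, where $0\in\bar\B$. Consider $J$ predictors and a loss with values in $[0,1]$. Let $\mathcal R_j$ be the risk of predictor $j$, and let $\hat\jmath$ minimize the empirical risk $\widehat{\mathcal R}_j$ on $\I$.

\begin{cor}
For the fields of Theorems~\ref{t:two}, \ref{t:q} and~\ref{t:mono},
\[
\E\,\mathcal R_{\hat\jmath}-\min_j\mathcal R_j\le4n_{\bar B}\sqrt{C\ln(2J)/n}.
\]
\end{cor}

\begin{proof}
The left side is at most $2\E\max_j|\widehat{\mathcal R}_j-\mathcal R_j|$. By Jensen's inequality and $\mathrm{GC}(C)$, this is at most $2\ln(2J)/z+2zCn_{\bar B}^2/n$ for every $z>0$. Optimize in $z$.
\end{proof}

This is the rate for independent data, for a training set $\I$ of any shape.

\section{Approximation}\label{s:approx}

\subsection{Solutions in finite volume}

\begin{lemma}\label{l:basic}
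Let $\Lambda$ be finite and let $b$ be a configuration.
\begin{itemize}
\item[(i)] Under \Hy3, for arbitrary maps $\phi_t$ from contexts to letters, the system
\begin{equation}\label{phi}
x_t=\phi_t(w_t(x))\ \text{ on }\Lambda,\qquad x=b\ \text{ outside }\Lambda
\end{equation}
has exactly one solution. In particular \Hy1 holds.
\item[(ii)] If $q=2$, then \Hy1 implies \Hy3.
\item[(iii)] Under \Hy3, $w_t(X^{\Lambda,b})=w_t(X^{\Lambda\setminus\{t\},b})$ for $t\in\Lambda$.
\item[(iv)] Under \Hy1, each finite component of the set where two configurations differ contains a site at which one of them violates \eqref{eq}.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By \Hy3 there is at most one solution. Draw all the values $\phi_t(w)$ independently and uniformly. Each of the $q^{|\Lambda|}$ candidates is a solution with probability $q^{-|\Lambda|}$, so the expected number of solutions is $1$. Hence every choice of maps gives exactly one. For \Hy1 take $\phi_t(w)=w(\varepsilon_t)$.

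(ii) Suppose that $x,y$ differ exactly on a finite set $\Lambda\ne\emptyset$, and that $w_t(x)\ne w_t(y)$ on $\Lambda$. Choose values of the innovations with $f_t(x)\ne f_t(y)$ on $\Lambda$. For $z$ equal to $x$ outside $\Lambda$, put $A(z)=\{t\in\Lambda:z_t=f_t(z)\}$. By \Hy1, for each $A\subset\Lambda$ exactly $2^{|\Lambda\setminus A|}$ such $z$ have $A(z)\supset A$. By downward induction, each $A$ equals $A(z)$ for exactly one $z$. But with two letters $A(x)=A(y)$, a contradiction.

(iii) If the two configurations differ, \Hy3 gives a site where they differ and have the same context. This site lies in $\Lambda$. It cannot lie in $\Lambda\setminus\{t\}$, where both satisfy the equation. So it is $t$.

(iv) The two configurations agree on the boundary of the component, so this is the uniqueness in \Hy1.
\end{proof}

In the rest of this section we assume \Hy3, and \Hy2 with $\rho<1$. By Lemma~\ref{l:basic}(ii), this covers both cases of Theorem~\ref{t:two}.

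\subsection{Approximation of $X_t$}

We say that $(\Lambda,b)$ and $(\Lambda',b')$ \emph{agree on} $U$ if $\Lambda\cap U=\Lambda'\cap U$ and $b=b'$ on $U\setminus\Lambda$.

\begin{lemma}\label{l:decay}
If two deterministic pairs $(\Lambda,b)$ and $(\Lambda',b')$ agree on $V_{d-1}(t)$, then $\pr(X_t^{\Lambda,b}\ne X_t^{\Lambda',b'})\le\rho^d$.
\end{lemma}

\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. Let $d\ge1$. If $t\notin\Lambda$, the two letters are equal. Otherwise we may set $b_t=b'_t=o$. Put $Y=X^{\Lambda\setminus\{t\},b}$ and $Y'=X^{\Lambda'\setminus\{t\},b'}$. By Lemma~\ref{l:basic}(iii), the two letters are $f_t(Y)$ and $f_t(Y')$.

The pair $(Y,Y')$ is independent of $\varepsilon_t$, so \Hy2 bounds the probability by $\sum_s\lambda_s\pr(Y_{t+s}\ne Y'_{t+s})$. The pairs defining $Y$ and $Y'$ agree on $V_{d-2}(t+s)$, so this sum is at most $\rho\cdot\rho^{d-1}$.
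\end{proof}

Define $X_t^{[d]}=X_t^{V_d(t),o}$, a function of the innovations in $V_d(t)$. By Lemma~\ref{l:decay} and the Borel--Cantelli lemma, the limits
\[
X_t=\lim_{d\to\infty}X_t^{[d]}=\lim_{L\to\infty}X_t^{V_L,o}
\]
exist and coincide almost surely, and $\pr(X_t\ne X_t^{[d]})\le\rho^{d+1}$. The first limit shows that $X$ is stationary. The second shows that it solves \eqref{eq}.

\subsection{An exponential inequality without order}

Lemma~\ref{l:decay} controls one site at a time. It does not prevent the errors at many sites from occurring together. The next lemma takes the place of the exponential supermartingale.

\begin{lemma}\label{l:exp}
Let $T\subset\Lambda$ be finite sets. For $t\in T$ let $\psi_t(w,\omega)\ge0$ satisfy $\sum_\omega\mu(\omega)\psi_t(w,\omega)\le1$ for every context $w$. Both $b$ and the functions $\psi_t$ may depend on the innovations outside $T$. Then
\[
\E\prod_{t\in T}\psi_t\big(w_t(X^{\Lambda,b}),\varepsilon_t\big)\le1 .
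\]
\end{lemma}

\begin{proof}
Condition on the innovations outside $T$ and put
\[
\pi_t(a\mid w)=\sum_\omega\mu(\omega)\psi_t(w,\omega)\one\{w(\omega)=a\}.
\]
For $x$ equal to $b$ outside $\Lambda$, the event $X^{\Lambda,b}=x$ is the intersection of the events $f_t(x)=x_t$, $t\in\Lambda$. The expectation therefore equals
\[
\sum_x\ \prod_{t\in T}\pi_t(x_t\mid w_t(x))\prod_{t\in\Lambda\setminus T}\one\{f_t(x)=x_t\}.
\]
Each $\pi_t(\cdot\mid w)$ has mass at most one. For $t\in T$, draw the values $\phi_t(w)$ independently, from probability laws that are pointwise at least $\pi_t(\cdot\mid w)$. For $t\in\Lambda\setminus T$ put $\phi_t(w)=w(\varepsilon_t)$. The sum above is at most the expected number of solutions of \eqref{phi}, which is $1$.
\end{proof}

We want to apply this to the disagreements between two solutions. This cannot be done directly, because a pair of configurations, read as one configuration on $\X^2$, need not satisfy \Hy3. We therefore compare with the local approximations, one $d$-class at a time. On a class, the contexts of the approximations are fixed by the innovations outside the class.

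Put $h=(1-\rho)/(1+\rho)$ and $\gamma=1+h$, so that $1-\gamma\rho=h$. For fixed $d$ define
\begin{gather*}
R_t(x)=\one\{x_t\ne X_t^{[d]}\},\qquad Z_t=\sum_{s\in\B}\lambda_sR_{t+s}(X^{V_d(t),o}),\\
M_t(x)=R_t(x)-\gamma\sum_{s\in\B}\lambda_sR_{t+s}(x)-\gamma Z_t .
\end{gather*}
The variable $Z_t$ lies in $[0,\rho]$ and is a function of the innovations in $V_{d+1}(t)$. By Lemma~\ref{l:decay}, each indicator in $Z_t$ has mean at most $\rho^d$.

\begin{lemma}\label{l:key}
Let $U\subset\Lambda$ be finite sets, let $b$ be a function of the innovations outside $U$, and let $0\le\theta_t\le h/m_d$. Then
\[
\E\exp\Big(\sum_{t\in U}\theta_tM_t(X^{\Lambda,b})\Big)\le1 .
\]
\end{lemma}

\begin{proof}
Let $W_t=w_t(X^{V_d(t),o})$, so that $X_t^{[d]}=W_t(\varepsilon_t)$. By Lemma~\ref{l:basic}(iii), $W_t$ is a function of the innovations in $V_d(t)\setminus\{t\}$. Put $D_t(w)=\mu\{\omega:w(\omega)\ne W_t(\omega)\}$. By \Hy2 and the triangle inequality, every $x$ satisfies
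\begin{equation}\label{D}
D_t(w_t(x))\le\sum_s\lambda_sR_{t+s}(x)+Z_t .
\end{equation}
Let $T$ be the intersection of $U$ with a $d$-class. For $t\in T$ put $z_t=m_d\theta_t\le h$ and
\[
\psi_t(w,\omega)=\exp\big(z_t\one\{w(\omega)\ne W_t(\omega)\}-\gamma z_tD_t(w)\big).
\]
These functions depend only on the innovations outside $T$. Since $e^{z}-1\le z+z^2\le\gamma z$ on $[0,h]$,
\[
\sum_\omega\mu(\omega)\psi_t(w,\omega)\le(1+\gamma z_tD_t(w))\,e^{-\gamma z_tD_t(w)}\le1 .
\]
For $x=X^{\Lambda,b}$ we have $x_t=w_t(x)(\varepsilon_t)$, so \eqref{D} gives $\psi_t(w_t(x),\varepsilon_t)\ge e^{z_tM_t(x)}$. By Lemma~\ref{l:exp}, $\E\exp(m_d\sum_{t\in T}\theta_tM_t(X^{\Lambda,b}))\le1$. H\"older's inequality over the $m_d$ classes completes the proof.
\end{proof}

\subsection{Approximation error}

We will use the following standard bound several times. Let $(Y_t)$ be variables with $0\le Y_t\le1/m_d$, where $Y_t$ is a function of the innovations in $V_{d+1}(t)$. Then
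\begin{equation}\label{local}
\ln\E\exp\Big(\sum_tY_t\Big)\le2\sum_t\E Y_t .
\end{equation}
This follows from H\"older's inequality over the $d$-classes, independence within a class, and $e^z\le1+2z$ on $[0,1]$.

\begin{prop}\label{p:A}
With $K=2/h$, $\eta=h^2/2$ and $r=\rho$, the following holds for all $d\ge0$ and all finitely supported weights $0\le a_t\le\eta/m_d$:
\begin{equation}\label{A}
\ln\E\exp\Big(\sum_ta_t\one\{X_t\ne X_t^{[d]}\}\Big)\le Kr^d\sum_ta_t .
\end{equation}
\end{prop}

\begin{proof}
Let $(\mathsf La)_u=\sum_s\lambda_sa_{u-s}$ and $\theta=\sum_{j\ge0}(\gamma\mathsf L)^ja$. Then
\[
\theta-\gamma\mathsf L\theta=a,\qquad\sum_t\theta_t=\frac1h\sum_ta_t,\qquad0\le2\theta_t\le\frac h{m_d}.
\]
The first identity gives
\[
\sum_ta_tR_t(X)=\sum_t\theta_tM_t(X)+\gamma\sum_t\theta_tZ_t .
\]
Apply Lemma~\ref{l:key} to $X^{V_L,o}$ with weights $2\theta_t$. Let $L\to\infty$ and then $U\uparrow\Z^\kappa$. Bounded convergence gives $\E\exp(2\sum_t\theta_tM_t(X))\le1$. By the Cauchy--Schwarz inequality and \eqref{local}, the left side of \eqref{A} is at most
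\[
\frac12\ln\E\exp\Big(2\gamma\sum_t\theta_tZ_t\Big)\le2\gamma\rho^{d+1}\sum_t\theta_t\le\frac2h\,\rho^d\sum_ta_t .\qedhere
\]
\end{proof}

\subsection{Uniqueness}

A second solution may depend on the innovations in any way, so Lemma~\ref{l:decay} does not apply to it. We show instead that its disagreement with $X$ would grow faster than the lattice allows.

\begin{prop}\label{p:uniq}
Almost surely, $X$ is the only configuration that solves \eqref{eq}.
\end{prop}

\begin{proof}
Let $L$ be large, $d=\lceil(\ln L)^2\rceil$ and $\theta=h/m_d$. For $0\le j\le L-d-1$ put $\Lambda_j=V_{j+d}$. A \emph{modification} $\sigma$ is a set of $|\sigma|$ sites of $\partial\Lambda_j$, with a letter assigned to each. Let $b^\sigma$ carry these letters, equal $X_u^{[d]}$ at the other sites $u$ of $\partial\Lambda_j$, and equal $o$ elsewhere.

The configuration $b^\sigma$ does not depend on the innovations in $V_j$. By Lemma~\ref{l:key} and Markov's inequality, the bounds
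\begin{equation}\label{union}
\theta\sum_{t\in V_j}M_t(X^{\Lambda_j,b^\sigma})\le(|\sigma|+1)\,d
\end{equation}
hold for all $j$ and $\sigma$, except with probability at most $Le^{-d}(1+qe^{-d})^{|V_L|}$. This tends to $0$. With probability tending to $1$ we also have $X_t=X_t^{[d]}$ and $Z_t=0$ on all of $V_L$. Assume that all these events occur.

Suppose that $y$ is a solution with $y_0\ne X_0$. Let $\ell_j$ be the number of sites of $V_j$ where $y$ and $X$ differ. By Lemma~\ref{l:basic}(iv), the origin lies in an infinite component of disagreement. Hence $\nu_j:=\ell_{j+d+1}-\ell_j\ge1$.

By \Hy1, $y$ coincides on $V_{j+d+1}$ with some $X^{\Lambda_j,b^\sigma}$ having $|\sigma|\le\nu_j$. Moreover,
\[
\sum_{t\in V_j}M_t(y)\ge\ell_j-\gamma\rho\,\ell_{j+1}\ge h\ell_j-\nu_j .
\]
So \eqref{union} gives $h\ell_j\le3d\nu_j/\theta$, that is, $\ell_{j+d+1}\ge(1+h\theta/(3d))\,\ell_j$. Starting from $\ell_0=1$, we obtain
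\[
|V_L|\ge\Big(1+\frac{h\theta}{3d}\Big)^{\lfloor L/(d+1)\rfloor}.
\]
This is false for large $L$, because $d$ and $1/\theta$ are polylogarithmic in $L$. So almost surely all solutions agree at the origin. By translation invariance they agree everywhere.
\end{proof}

\section{Concentration inequalities}\label{s:conc}

We now deduce $\mathrm{GC}$ from \eqref{A}. The equation plays no role here, so the result will also serve in the appendices.

We use the exponential Efron--Stein inequality \cite[Theorem~2]{BLM}. Let $G$ be a bounded function of finitely many innovations, and let $G^u$ be its value when $\varepsilon_u$ is replaced by an independent copy. Put $\Gamma=\sum_u\E[(G-G^u)^2\mid\varepsilon]$. For $\lambda,\vartheta>0$ with $\lambda\vartheta<1$,
\begin{equation}\label{ES}
\ln\E\,e^{\lambda(G-\E G)}\le\frac{\lambda\vartheta}{1-\lambda\vartheta}\,\ln\E\,e^{\lambda\Gamma/\vartheta}.
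\end{equation}

\begin{prop}\label{p:crit}
Let $X$ be a random field, and let $X_t^{[d]}$ be any functions of the innovations in $V_d(t)$. Suppose that \eqref{A} holds with some $K\ge1$, $\eta>0$ and $r\in(0,1)$. Then $X$ satisfies $\mathrm{GC}(C)$, with $C$ depending only on $K,\eta,r$ and $\B$.
\end{prop}

\begin{proof}
Put $\alpha_d=1/((d+1)(d+2))$, so that $\sum_d\alpha_d=1$, and $\Omega=\sum_ur^{|u|/2}$. Since $m_d$ grows polynomially, there is $d_*\ge1$ such that
\begin{equation}\label{dstar}
2r^{d-1}m_d\le\eta\alpha_d\quad\text{and}\quad8\Omega\,r^{3d/2-2}m_d^2\le\alpha_d\qquad\text{for all }d\ge d_* .
\end{equation}
Fix $g$, and write $c_t=c_t(g)$ and $\|c\|^2=\sum_tc_t^2$. We adapt the depth of the approximation to each site. For $d\ge d_*$ let $T_d=\{t:r^d\le c_t<r^{d-1}\}$. Put $Y_t=X_t^{[d]}$ for $t\in T_d$, and $Y_t=o$ at all other sites. These other sites satisfy $c_t\le r^{-d_*}c_t^2$.

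\emph{Replacing $X$ by $Y$.} We have $|g(X)-g(Y)|\le\Delta$, where
\[
\Delta=r^{-d_*}\|c\|^2+\sum_{d\ge d_*}\sum_{t\in T_d}c_t\one\{X_t\ne X_t^{[d]}\}.
\]
Apply H\"older's inequality with exponents $1/\alpha_d$. Then apply \eqref{A} with $a_t=2c_t/\alpha_d$ on $T_d$, as \eqref{dstar} allows. Since $r^d\le c_t$ on $T_d$, we get
\[
\ln\E e^{2\Delta}\le2A\|c\|^2,\qquad A=r^{-d_*}+K .
\]
In particular $\E\Delta\le A\|c\|^2$. Now use the Cauchy--Schwarz inequality, and \eqref{ES} with $G=g(Y)$, $\lambda=2$ and $\vartheta=1/4$:
\begin{equation}\label{half}
\ln\E\,e^{g(X)-\E g(X)}\le2A\|c\|^2+\tfrac12\ln\E\,e^{8\Gamma}.
\end{equation}

\emph{Bounding $\Gamma$.} Let $Y^u$ be the value of $Y$ after $\varepsilon_u$ is resampled. By the Cauchy--Schwarz inequality,
\[
(G-G^u)^2\le\Omega\sum_tc_t^2\,r^{-|t-u|/2}\,\one\{Y_t\ne Y_t^u\}.
\]
Hence $\Gamma\le\Omega\sum_d\sum_{t\in T_d}c_t^2J_t$, where for $t\in T_d$
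\[
J_t=\sum_{u\in V_d(t)}r^{-|t-u|/2}\,\pr(Y_t\ne Y_t^u\mid\varepsilon).
\]
This variable is a function of the innovations in $V_d(t)$, and $J_t\le m_dr^{-d/2}$.

By Jensen's inequality, \eqref{A} gives $\pr(X_t\ne X_t^{[j]})\le Kr^j$ for all $j$. If $|t-u|=j\in[1,d]$, then $X_t^{[j-1]}$ does not depend on $\varepsilon_u$, so
\[
\pr(Y_t\ne Y_t^u)\le2\,\pr(X_t^{[d]}\ne X_t^{[j-1]})\le4Kr^{j-1}.
\]
The bound $4Kr^{j-1}$ is trivial for $j=0$. Therefore $\E J_t\le4K\Omega/r$.

By \eqref{dstar}, $8\Omega c_t^2J_t/\alpha_d\le1/m_d$ on $T_d$. H\"older's inequality and \eqref{local} now give
\[
\ln\E\,e^{8\Gamma}\le16\,\Omega\sum_d\sum_{t\in T_d}c_t^2\,\E J_t\le\frac{64K\Omega^2}r\|c\|^2 .
\]
With \eqref{half}, this proves the claim for $C=2A+32K\Omega^2/r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:two}]
Section~\ref{s:approx} constructs a stationary solution, which is unique by Proposition~\ref{p:uniq}. It satisfies $\mathrm{GC}(C)$ by Propositions~\ref{p:A} and~\ref{p:crit}.
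\end{proof}

\appendix

\section{Proof of Theorem~\ref{t:q}}\label{a:q}

Put $p=\rho\,q^{1-1/N}\le1/(100n_B^3)$ and $\bar X_t=f_t(o)$. A site $t$ is \emph{active} in $x$ if $x_t\ne\bar X_t$. A set is active if all its sites are.

\paragraph{Step 1: counting active solutions.} Let $S$ be finite, and let the values of $b$ outside $S$ be functions of the innovations outside $S$. We claim that
\begin{equation}\label{count}
\pr\big(S\text{ is active in }X^{S,b}\big)\le p^{|S|}.
\end{equation}
Condition on the innovations outside $S$. The probability is $\sum_x\prod_{t\in S}\pi_t(x)$, where $x$ equals $b$ outside $S$ and $\pi_t(x)=\pr(f_t(x)=x_t\ne\bar X_t)$. By \Hy2,
\[
\sum_{x_t}\pi_t(x)=\pr(f_t(x)\ne f_t(o))\le\rho .
\]
One of the $N$ cosets of $\prod_i(\delta_i+1)\Z$ meets $S$ in a set $S'$ with $|S'|\ge|S|/N$. No two sites of $S'$ are adjacent. Bound $\pi_t$ by $\rho$ for $t\in S\setminus S'$. The sum over the letters in $S'$ then factorizes. The total is at most $q^{|S|-|S'|}\rho^{|S|}\le p^{|S|}$.

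\paragraph{Step 2: long active paths.} Call a finite set $P$ \emph{covered} if some finite $S\supset P$ is active in $X^{S,\bar X}$. We may discard the components of $S$ that miss $P$.

A set $S\supset P$ of size $j$, all of whose components meet $P$, can be explored from $P$. For each neighbor of each site found, record whether it is a new site of $S$. This record determines $S$, so there are at most $\binom{n_Bj}{j-|P|}\le(en_B)^j$ such sets. For $P\ne\emptyset$, \eqref{count} gives
\[
\pr(P\text{ is covered})\le\sum_{j\ge|P|}(en_Bp)^j\le(2en_Bp)^{|P|}\le(4n_B)^{-2|P|}.
\]

Call $x$ \emph{tame} if each of its finite active sets is covered. Every $X^{\Lambda,\bar X}$ is tame, since it equals $X^{S,\bar X}$ for its own active set $S$.

Let $G_t^d(x)$ be the indicator that some self-avoiding path of $d+1$ sites from $t$ has at least half of its sites active in $x$. Such paths lie in $V_d(t)$. There are at most $(2n_B)^{d+1}$ ways to choose a path and a subset of it. For a finite subset $T$ of a $d$-class, a union bound therefore gives
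\begin{equation}\label{paths}
\pr\big(\text{some tame $x$ has $G_t^d(x)=1$ for all $t\in T$}\big)\le2^{-(d+1)|T|}.
\end{equation}

\paragraph{Step 3: all solutions are tame.} By \Hy1, a solution is tame if its active components are finite. Suppose that a solution $x$ has an infinite active component containing $t$. Let $S_j$ be the set of sites reached from $t$ in at most $j$ steps inside this component. Since $j<|S_j|\le|V_j|$, infinitely many $j$ satisfy
\[
|S_{j+1}\setminus S_j|\le|S_j|/\log_2q .
\]
For such $j$, put $S=S_j$ and $i=|S|$. Then $S$ is active in $X^{S,b}$, where $b$ is obtained from $\bar X$ by overwriting at most $i/\log_2q$ sites of $\partial S$.

Given $i$, there are at most $(en_B)^i$ choices of $S$, at most $(en_B)^i$ choices of the overwritten sites, and at most $2^i$ choices of their letters. By \eqref{count}, the total probability is at most $(2e^2n_B^2p)^i$. This is summable in $i$. By the Borel--Cantelli lemma, almost surely all solutions are tame.

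\paragraph{Step 4: conclusion.} A solution always exists, by \Hy1 and compactness. If two solutions differ at $t$, Lemma~\ref{l:basic}(iv) gives an infinite path of disagreements from $t$. Each site of this path is active in at least one of the two. So for every $d$, one of them has $G_t^d=1$. By Step~3 and \eqref{paths}, this has probability zero.

The solution $X$ is thus almost surely unique, hence shift-equivariant. It is measurable, because the innovation fields that admit a solution with $x_t=a$ form a closed set.

Put $X_t^{[d]}=X_t^{V_{d-1}(t),\bar X}$, a function of the innovations in $V_d(t)$. If $X_t\ne X_t^{[d]}$, Lemma~\ref{l:basic}(iv) gives a path of disagreements from $t$ that leaves $V_{d-1}(t)$. Hence
\[
\one\{X_t\ne X_t^{[d]}\}\le G_t^d(X)+G_t^d(X^{V_{d-1}(t),\bar X}).
\]
Let $(G_t)$ be either of the two families on the right. For a finite subset $T$ of a $d$-class, $\E\prod_{t\in T}G_t\le2^{-(d+1)|T|}$. For the first family this is \eqref{paths}. For the second it follows from \eqref{paths} at one site and independence. So for $0\le a_t\le1/(2m_d)$,
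\[
\E\exp\Big(2m_d\sum_{t\in T}a_tG_t\Big)\le\E\prod_{t\in T}(1+4m_da_tG_t)\le\exp\Big(2m_d\,2^{-d}\sum_{t\in T}a_t\Big).
\]
H\"older's inequality over the classes and the two families gives \eqref{A} with $K=2$ and $\eta=r=1/2$. Proposition~\ref{p:crit} concludes. \qed

\section{Proof of Theorem~\ref{t:neg}}\label{a:neg}

Each site will draw a random key, and will react only if its neighborhood encodes that key. A deterministic input rarely does so. In a solution, however, the neighbors can read the key and return it through parity checks.

\paragraph{Construction.} Let $Q$ be a nonempty subset of $\prod_i\{0,\dots,\delta_i\}\setminus\{0\}$, let $G=\Z/k\Z$, and let $0\le\alpha\le k^{-|Q|}$. Let $F^0$ be an equation satisfying \Hy1, with alphabet $\X_0$ and random maps $f_t^0$. A letter is a triple
\[
x_t=(u_t,v_t,y_t)\in G^Q\times(G\cup\{*\})\times\X_0 .
\]
The innovation at $t$ has three independent parts: a uniform key $\xi_t\in G^Q$, a Bernoulli variable $\zeta_t$ of mean $\alpha$, and the innovation of $F^0$. Call $t$ \emph{open} in $x$ if $\zeta_t=1$ or if
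\begin{equation}\label{test}
v_{t-i}=\xi_t(i)+\sum_{j\in Q\setminus\{i\}}u_{t-i+j}(j)\qquad\text{for all }i\in Q .
\end{equation}
Define
\[
f_t(x)=\begin{cases}\big(\xi_t,\ \sum_{j\in Q}u_{t+j}(j),\ f_t^0(y)\big)&\text{if $t$ is open in $x$},\\(\xi_t,\ *,\ o)&\text{otherwise}.\end{cases}
\]
Every coordinate of $x$ used here lies in $t+\B$.

\paragraph{The hypotheses hold.} In a finite volume, the equations first force $u_t=\xi_t$. They then determine $v_t$, and whether $t$ is open, by induction on the sum of the coordinates of $t$. Finally they determine $y$, by \Hy1 for $F^0$ on the set of open sites. So \Hy1 holds.

For deterministic $x$, at most one value of $\xi_t$ satisfies \eqref{test}. If $t$ is open in neither $x$ nor $x'$, then $f_t(x)=f_t(x')$. Hence $\pr(f_t(x)\ne f_t(x'))\le\alpha+2k^{-|Q|}$, and \Hy2 holds with $\lambda_s=3k^{-|Q|}$.

\paragraph{The solutions.} In a solution, $u=\xi$ and $v_t$ is either $*$ or $\sum_{j\in Q}\xi_{t+j}(j)$. So \eqref{test} holds exactly when no $v_{t-i}$ equals $*$. The equations for $(u,v)$ thus reduce to
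\begin{equation}\label{perc}
\chi_t=(1-\zeta_t)\max_{i\in Q}\chi_{t-i},\qquad\text{where }\chi_t=\one\{v_t=*\}.
\end{equation}

\paragraph{Proof of (a).} Take the largest $Q$, so that $|Q|=N-1$, and let $\X_0$ be a single letter. This uses $k^{N-1}(k+1)$ letters. Any further letters are never written and are read as a fixed letter, which preserves \Hy1 and \Hy2. Take $S_\I=\sum_{t\in\I}\chi_t$.

If $\alpha=0$, both $\chi\equiv0$ and $\chi\equiv1$ solve \eqref{perc}. Choosing between them with an independent fair coin proves the first claim.

Now let $\kappa\ge2$ and $\alpha>0$. Set $\chi_t=1$ exactly when there is an infinite path from $t$, with steps in $-Q$, on which $\zeta$ vanishes. This is a shift-equivariant solution of \eqref{perc}. The set $Q$ contains $\mathbf e_1$ and $\mathbf e_2$, and oriented site percolation on $\Z^2$ has critical probability below one \cite{Du}. So $\tau=\E\chi_0>0$ for small $\alpha$. If $\zeta=1$ on $\partial\I$, then $S_\I=0$. For a cube, this event has probability $\alpha^{|\partial\I|}\ge\exp(-cn^{1-1/\kappa})$.

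\paragraph{Proof of (b).} Take $Q=\{\mathbf e_1\}$ and $\alpha=1/k$. Almost surely, every half-line in direction $-\mathbf e_1$ contains a site with $\zeta=1$. Then $\chi\equiv0$ is the only solution of \eqref{perc}. So $(u,v)$ is determined, every site is open, and the equation for $y$ is that of $F^0$. \qed

\section{Proof of Theorem~\ref{t:mono}}

By symmetry it is enough to treat the least solution $X$. Take $o=0$, and let $X^{\Lambda,b}$ now denote the least solution in $\Lambda$ with boundary values $b$. These exist by Tarski's theorem. The least fixed point of a monotone map $f$ increases with $f$, and lies below every $x$ with $f(x)\le x$. Hence
\begin{equation}\label{sand}
X^{\Lambda,0}\le X\le X^{\Lambda,1}.
\end{equation}

Let $t\in\Lambda$, $b_t=0$ and $Y=X^{\Lambda\setminus\{t\},b}$, so that $Y\le X^{\Lambda,b}$. If $f_t(Y)=1$, then $X_t^{\Lambda,b}=1$ by monotonicity. If $f_t(Y)=0$, then $Y$ is a solution in $\Lambda$, so $X_t^{\Lambda,b}=0$. In both cases $X_t^{\Lambda,b}=f_t(Y)$.

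This identity is the only consequence of \Hy3 used to prove Lemma~\ref{l:decay}, so that lemma remains true. Put $X_t^{[d]}=X_t^{V_d(t),0}$. By \eqref{sand},
\[
\one\{X_t\ne X_t^{[d]}\}\le\one\{X_t^{V_d(t),0}\ne X_t^{V_d(t),1}\}.
\]
The right side is a function of the innovations in $V_d(t)$, with mean at most $\rho^{d+1}$. So \eqref{local} gives \eqref{A} with $K=2$, $\eta=1$ and $r=\rho$. Proposition~\ref{p:crit} concludes. \qed

\end{document}
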